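# Covariantly penalized GLM regression on an arbitrary design: a cavity analysis for smooth convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavity and replica theories of high dimensional regression reduce the estimator to a scalar proximal problem. This reduction can fail on designs with small strata, crossed factors or repeated rows. We prove that, for the empirical covariant penalty of Massa, Jonker and Coolen at any fixed positive strength, a matrix form of the cavity method is asymptotically exact on every design of full column rank. The loss must be convex, with a score whose first two derivatives are bounded, as in the Logit model. The responses may be independent with bounded fourth central moments, or regular functions of Gaussian variables with bounded covariance. The scalar reaction coefficient becomes an approximately sparse matrix. The resulting equations have a solution along a subsequence of any sequence of problems, and the solution is asymptotically unique. It gives the mean and covariance of the estimator and the laws of the fitted values, with errors that vanish per observation. As an application we obtain closed equations for Logit regression with proportionally many strata and balanced covariates, under a Gaussian prior on the true coefficients.

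## 1. Introduction

### 1.1. Setting and motivation

Let $X$ be an $n\times p$ design with rows $x_i$, and let $T_1,\dots,T_n$ be the responses. A generalized linear model (GLM) with quadratic penalty is fitted by computing

$$\hat\beta=\arg\min_\beta\Big\{\sum_{i=1}^n\ell_i(x_i\cdot\beta,T_i)+\tfrac12\,\beta\cdot P\beta\Big\},\tag{1}$$

where $\ell_i$ is a negative log-likelihood or another convex loss. When $p$ is of the order of $n$, the classical formulae for the bias and variance of $\hat\beta$ no longer apply.

Massa, Jonker and Coolen [1] studied (1) for Gaussian covariates. They showed that a penalty which transforms with the covariates gives a multiple of the true vector $\beta_0$ plus centred noise, whereas ridge penalization also rotates. Under concentration hypotheses they derived replica symmetric (RS) equations for the multiple and the noise level. They then asked whether their conclusions on the first two moments of $\hat\beta$ extend to other covariates.

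We take this question in its strongest form. Given whatever design was actually used, does a cavity theory determine the mean and covariance of $\hat\beta$?

The scalar theory cannot cover all designs. Suppose that each of $n/2$ coefficients is measured twice, with binary responses. Each fitted value then takes three values, while the RS equations predict a continuous law. Real designs mix strong couplings of this kind with the many weak couplings that the RS equations describe.

### 1.2. Covariant penalties and the geometry of the design

Put $\hat y=X\hat\beta$ and $\hat\psi_i=-\partial_y\ell_i(\hat y_i,T_i)$. The stationarity condition for (1) gives

$$\hat y=K\hat\psi,\qquad K=XP^{-1}X^{\mathsf T}.\tag{2}$$

For the empirical covariant penalty $P=\tau X^{\mathsf T}X$ of [1], the matrix $\tau K$ is the orthogonal projection on the columns of $X$. Thus $\|K\|_{\rm op}=1/\tau$, however irregular the design is. This bound is the only property of the design that we use.

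A matrix of bounded norm has boundedly many large entries in each row. This suggests keeping the large couplings exactly, and replacing the small ones by a Gaussian field and a reaction term.

The difficulty is that the separation cannot be made on $K$ itself, because products of matrices with small entries can have large entries. For example, a normalized Walsh–Hadamard matrix squares to the identity, and suitable diagonal signs between the two factors produce other permutation matrices. Which observations are strongly coupled therefore depends on the weights produced by the fit, and must be found self-consistently.

### 1.3. Previous work

Scalar equations for Gaussian covariates were obtained in [2, 3, 4], and universality results extend them to other independent rows [5]. Recent work describes non-Gaussian independent rows beyond universality [6, 7]. Iterative algorithms have been analysed on matrices randomized by signs or permutations [8, 9], and on certain deterministic matrices with entries of size $n^{-1/2+o(1)}$ [10].

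The closest rigorous work on fixed designs is that of Lei, Bickel and El Karoui [11]. They prove that coordinates of smooth, strongly convex M-estimators are asymptotically normal under conditions on the design. They show that normality fails for ANOVA designs, and they leave the general asymptotic variance open. We impose no such conditions and identify the covariance, although our errors are averaged over coordinates.

Several ideas below come from elsewhere. Cavity equations adapted to a given matrix, with one reaction coefficient per site, were proposed heuristically by Opper and Winther [12] and Malzahn and Opper [13]. Our effective weights have the form of the coherent potential approximation and its cluster extensions [14, 15], and of operator-valued subordination [16]. Lemma 1 is a relative of freeness over the diagonal [17] and of Popa's independence theorems in ultraproducts [18]. Pseudo-responses with zero mean derivative are used in message passing [19]. As in [11], normal approximation rests on Chatterjee's inequality [20].

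### 1.4. Aim and structure of the paper

We show that one system of cavity equations covers all designs, provided that $K$ is bounded, the loss is smooth and convex, and the responses satisfy a mild regularity condition. Section 2 gives the assumptions, the equations and the main results. Section 3 treats particular designs, and section 4 discusses the limitations. The proofs are in the appendices.

## 2. The penalized estimator on an arbitrary design

### 2.1. Assumptions and notation

We consider a sequence of problems with deterministic $X$ and $P$. All objects, including $n$ and $p$, depend on the index of the sequence, which we omit. A constant $L$ and a function $\Lambda$ are fixed throughout.

**(A1)** $P$ is positive definite and $\|K\|_{\rm op}\le L$.

**(A2)** Each $\ell_i(y,t)$ is convex in $y$. The score $\ell_i'=\partial_y\ell_i$ is $C^2$ on $\mathbb R^2$, with first and second partial derivatives bounded by $L$.

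**(A3)** $T_i=\phi_i(z_i,e_i)$, where $z\sim\mathcal N(0,\Xi)$ and $e\sim\mathcal N(0,I_n)$ are independent and $\|\Xi\|_{\rm op}\le L$. For each $\eta>0$ there are $C^2$ functions $\phi_i^\eta$, with first and second derivatives bounded by $\Lambda(\eta)$, such that $T_i^\eta=\phi_i^\eta(z_i,e_i)$ satisfies $\mathbb E(T_i-T_i^\eta)^2\le\eta^2$.

Assumption (A1) holds for every $X$ when $P$ is positive definite and $P\succeq\tau X^{\mathsf T}X$ with fixed $\tau>0$. It also covers unpenalized strongly convex losses, since a term $\tau y^2/2$ can be moved from the loss into the penalty. The Logit loss $\log\cosh y-ty$ satisfies (A2). Assumption (A3) includes the following cases.

- *Independent responses with bounded fourth central moments.* Take $z=0$, write $T_i$ as a monotone function of $e_i$, and truncate and mollify it. The model may be misspecified, and no bound on $\beta_0$ is imposed.
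- *Dependent responses* with the same moment bound and a Gaussian copula whose correlation matrix has bounded norm. Use $z_i$ in place of $e_i$.
- *The Logit model with Gaussian $\beta_0$*, if $z=X\beta_0$ is centred with bounded covariance. Here $T_i={\rm sign}(s_i)$, with $s_i=(1+\tanh z_i)/2-\Phi(e_i)$ and $\Phi$ the normal distribution function. Take $T_i^\eta=\tanh(s_i/\eta^2)$.

For a random vector we write $\|x\|^2=n^{-1}\mathbb E|x|^2$. For a matrix, $\|A\|_2^2=n^{-1}\mathbb E\,{\rm tr}A^{\mathsf T}A$, and $\|A\|_1$ is the sum of the singular values divided by $n$. These normalizations suit the regime where ${\rm tr}K$ is of order $n$. For positive semidefinite matrices we put

$$A_B=A(I+BA)^{-1},$$

which equals $(A^{-1}+B)^{-1}$ when $A$ is invertible.

A sequence of $n\times n$ matrices is *bounded* if its operator norms are bounded. It is *sparse* if, in addition, the number of non-zero entries per row and column is bounded. A bounded sequence $A$ is *local* if for every $\epsilon>0$ there is a sparse $Y$ with $\limsup\|A-Y\|_2\le\epsilon$. We write

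$$A\simeq B\quad\text{if}\quad\frac1n\max_\sigma\sum_i|A_{i\sigma(i)}-B_{i\sigma(i)}|\to0,$$

where $\sigma$ runs over permutations. This says that $A$ and $B$ have the same large entries in most rows.

Two finite lists $x,x'$ of random vectors in $\mathbb R^n$ are *locally equivalent* if, for every fixed $k$ and all sequences of permutations $\sigma_1,\dots,\sigma_k$,

$$\frac1n\sum_i\mathcal W_2^2\big((x_{\sigma_a(i)})_{a\le k},\,(x'_{\sigma_a(i)})_{a\le k}\big)\to0.$$

Here $x_j$ collects the $j$th coordinates of the list, and $\mathcal W_2$ is the Wasserstein distance between the two laws.

### 2.2. Representation of $\hat\beta$

An *ansatz* is a pair $(U,h)$. The matrix $U$ is deterministic and local, with $0\preceq U\preceq LI$. The field $h\in\mathbb R^n$ is such that $(h,z)$ is Gaussian and independent of $e$, and

$$\lim_{t\to\infty}\limsup\,n^{-1}{\rm tr}({\rm Cov}\,h-tI)_+=0.\tag{3}$$

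Condition (3) holds in particular if ${\rm Cov}\,h$ is bounded. The *cavity problem* is

$$\xi=h+U\psi,\qquad\psi_i=-\ell_i'(\xi_i,T_i).\tag{4}$$

It has a unique solution, namely $\xi=h+U^{1/2}b$ with $b$ the minimizer of $\sum_i\ell_i((h+U^{1/2}b)_i,T_i)+|b|^2/2$. For diagonal $U$ it is the scalar proximal mapping of the RS theory. In general, up to any prescribed error in $\|\cdot\|$, each $\xi_i$ is a function of boundedly many pairs $(h_j,T_j)$ (Appendix D). The laws in (4) therefore reduce to integrals of bounded dimension.

Let $D={\rm diag}(\ell_i''(\xi_i,T_i))$. Define the *effective weights* $\Gamma$ and the *pseudo-response* $r$ by

$$\Gamma_U=\mathbb E[D_U],\qquad r=\psi+\Gamma\xi.\tag{5}$$

The first equation has exactly one solution with $0\preceq\Gamma\preceq LI$, and this solution is local (Appendix A). It is chosen so that $\mathbb E[\partial r/\partial h]=0$. Our representation of $\hat\beta$ is the penalized least squares fit

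$$\tilde\beta=(X^{\mathsf T}\Gamma X+P)^{-1}X^{\mathsf T}r,\qquad\tilde y=X\tilde\beta=K_\Gamma r.\tag{6}$$

### 2.3. The estimator in the high dimensional limit

An ansatz is a *solution of the cavity equations* if

$$\|\mathbb E\xi-K\,\mathbb E\psi\|\to0,\tag{7}$$

$$K_\Gamma\simeq U_\Gamma,\tag{8}$$

$${\rm Cov}\,\tilde y\simeq{\rm Cov}\,\xi,\tag{9}$$

$${\rm Cov}(\tilde y,z)\simeq{\rm Cov}(\xi,z).\tag{10}$$

The estimator $\hat\beta$ does not appear in these equations, and $K$ enters them only through linear algebra. For independent responses, (10) is void.

**Result 1 (The cavity equations are exact).** *Assume (A1)–(A3).*

*(i) Every sequence of problems has a subsequence along which (7)–(10) have a solution.*

*(ii) Two solutions $(U,h)$ and $(U',h')$ along the same sequence satisfy*

$$\|U-U'\|_2+\|\Gamma-\Gamma'\|_2+\|\mathbb E\xi-\mathbb E\xi'\|\to0,$$

*together with ${\rm Cov}\,h\simeq{\rm Cov}\,h'$ and ${\rm Cov}(h,z)\simeq{\rm Cov}(h',z)$.*

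*Moreover, every solution has the following properties.*

*(iii) The first two moments of $\hat\beta$ are those of $\tilde\beta$:*

$$\begin{aligned}&\|P^{1/2}(\mathbb E\hat\beta-\mathbb E\tilde\beta)\|\to0,\\&\|P^{1/2}({\rm Cov}\,\hat\beta-{\rm Cov}\,\tilde\beta)P^{1/2}\|_1\to0,\\&\|P^{1/2}({\rm Cov}(\hat\beta,z)-{\rm Cov}(\tilde\beta,z))\|_1\to0.\end{aligned}\tag{11}$$

*(iv) The list $(\hat y,\ \hat y-U\hat\psi,\ T,\ z)$ is locally equivalent to $(\xi,h,T,z)$.*

*(v) Let $C$ be an $n\times p$ matrix of contrasts such that $N=C(X^{\mathsf T}\Gamma X+P)^{-1}X^{\mathsf T}$ is bounded and $N\simeq0$. Then $C\hat\beta$ is locally equivalent to a Gaussian vector with the mean and covariance of $C\tilde\beta$.*

By (iv), subtracting a local reaction term from the fitted values leaves a locally Gaussian field, whatever the design. The amount of sparsity needed is uniform.

**Result 2 (Uniform sparsity).** *For every $\epsilon>0$ there is an integer $k$, depending only on $\epsilon$, $L$ and $\Lambda$, with the following property. Every single problem satisfying (A1)–(A3) admits a matrix $0\preceq U\preceq LI$ with at most $k$ non-zero entries per row, and a field $h$ with $(h,z)$ Gaussian and independent of $e$, for which the three errors in (11) and*

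$$n^{-1}\sum_i\mathcal W_2^2\big((\hat y_i,T_i),(\xi_i,T_i)\big)$$

*are at most $\epsilon$.*

## 3. Application to selected designs

### 3.1. Two extreme cases

If $K$ is local, then $U=K$ and $h=0$ solve the equations. Every local $K$ with $0\preceq K\preceq LI$ occurs under (A1), with $X=K^{1/2}$ and $P=I$. By uniqueness, no smaller class of order parameters would suffice.

At the other extreme, suppose that for every diagonal $0\preceq B\preceq LI$ the matrix $K_B$ is $\simeq$ a diagonal matrix. Then the construction of $U$ in Appendix B stays within the diagonal matrices. The cavity problem splits into scalar problems, and (7)–(9) become equations of the type proposed in [12, 13].

### 3.2. Shrinking and rotation

Let $\beta_0$ be centred Gaussian and $z=X\beta_0$. Suppose for this paragraph that the $\phi_i$ themselves have bounded first and second derivatives. The response matrix $R=\mathbb E[\partial r/\partial z]$, taken at fixed $h$, is local. Gaussian integration by parts gives ${\rm Cov}(r,z)=R\,\Xi$, and hence

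$${\rm Cov}(\tilde\beta,z)=(X^{\mathsf T}\Gamma X+P)^{-1}X^{\mathsf T}RX\;{\rm Cov}(\beta_0,z).\tag{12}$$

The matrix in front replaces the scalar inflation factor of [1]. For $P=\tau X^{\mathsf T}X$ it is a multiple of the identity whenever $R$ is a multiple of $\Gamma+\tau I$. Under this penalty, any rotation in (12) thus comes from a mismatch between two local matrices.

### 3.3. Logit regression with many strata

Divide the observations into strata of fixed size $b\ge2$, each with its own intercept, and let $X_1$ contain the other covariates. Put $\pi=I_b-\mathbf 1\mathbf 1^{\mathsf T}/b$ and $\Pi=I_{n/b}\otimes\pi$. Let $H_0=I-\Pi$, and let $H_1$ be the projection on the columns of $\Pi X_1$. We also allow the case without strata, for which $b=1$ and $\pi=1$.

We fit the Logit model with $P=\tau X^{\mathsf T}X$, where $\tau>0$ is fixed and the full design $X$ has full column rank. The true vector $\beta_0$ is centred Gaussian, and $z=X\beta_0$ has bounded covariance $\Xi$. We assume the balance conditions

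$$H_1\simeq\zeta\Pi,\qquad\Xi\simeq S_0^2H_0+S^2\Pi,\tag{13}$$

with constants $0<\zeta<1$, $S_0\ge0$ and $S>0$.

In a single stratum, let $Z\sim\mathcal N(0,S_0^2(I_b-\pi)+S^2\pi)$, let $T_1,\dots,T_b$ be Logit responses given $Z$, and let $Q\sim\mathcal N(0,I_b)$ be independent of them. Define

$$\xi_\star=\arg\min_{y\in\mathbb R^b}\Big\{\sum_a\big(\log\cosh y_a-T_ay_a+\tfrac\tau2y_a^2\big)+\frac{|\pi(y-vQ-\kappa Z)|^2}{2u^2}\Big\}.\tag{14}$$

**Result 3 (RS equations with strata).** *In this setting the equations*

$$\begin{aligned}\mathbb E|\pi(\xi_\star-vQ-\kappa Z)|^2&=\zeta v^2\,{\rm tr}\,\pi,\\ \mathbb E[Q\cdot\pi\xi_\star]&=(1-\zeta)v\,{\rm tr}\,\pi,\\ \mathbb E[Z\cdot\pi\xi_\star]&=\kappa S^2\,{\rm tr}\,\pi\end{aligned}\tag{15}$$

*have a solution with $u,v>0$. Let $\hat\beta_1$ and $\beta_{0,1}$ be the fitted and true coefficients of $X_1$, and put $\delta=\Pi X_1(\hat\beta_1-\kappa\beta_{0,1})$. Then*

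$$\|{\rm Cov}(\delta,z)\|_1\to0,\qquad\Big\|{\rm Cov}\,\delta-\frac{(1-\zeta)v^2}{\zeta}H_1\Big\|_1\to0.\tag{16}$$

The covariate effects are thus multiplied by one scalar $\kappa$. The remaining error is asymptotically uncorrelated with the signal, and its covariance has the least squares form. These are averages over $\beta_0$; the mean at a fixed $\beta_0$ is given by (11).

Without strata, (15) is the RS system of [1] for the empirical penalty, with $w=\kappa S$ and $\tau=\zeta\tau'$ in the notation used there.

## 4. Discussion and conclusion

For smooth convex losses and bounded $K$, the cavity method needs neither a random nor a delocalized design. Hypotheses of that kind serve to make the order parameter diagonal. Once it may be a local matrix, the method is exact on every design, and the empirical covariant penalty supplies the required bound on $K$ automatically.

The results have limits. Bounded curvature excludes the Poisson and Weibull likelihoods, and (A1) excludes the unpenalized Logit estimator. Nuisance parameters inside the loss are held fixed. Errors are averaged, so a vanishing fraction of coordinates may be described wrongly. Finally, the proof uses compactness, and gives no rate of convergence and no explicit value for $k$ in Result 2.

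## Appendix A. Preliminaries

### A.1. Limits

We fix a free ultrafilter on the index set and take all limits along it, including those in the definitions of section 2. This loses nothing. A sequence of numbers that tends to zero along every free ultrafilter tends to zero. Also, being a solution amounts to countably many inequalities between limits. Hence a solution along an ultrafilter is a solution along a subsequence, by diagonal extraction.

Constants $c$ may depend on $L$ and on approximation parameters that have been fixed, but not on the index.

### A.2. Local and diffuse matrices

Call a bounded matrix *negligible* if $\|A\|_2\to0$. After complexification, the bounded deterministic matrices modulo the negligible ones form a finite von Neumann algebra, the tracial ultraproduct. The local matrices form the von Neumann subalgebra generated by the sparse ones. We use two standard consequences [21, Lemma 1.5.11 and Appendix A].

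- Local matrices are closed under sums, products, transposes and bounded inverses. A sequence of local matrices with a common operator bound that is Cauchy for $\lim\|\cdot\|_2$ has a local limit.
- Every bounded $A$ has a *local part* $[A]$, unique up to a negligible matrix, with $A\simeq[A]$. This is the trace-preserving conditional expectation. It is linear and positive, it contracts the operator norm and $\lim\|\cdot\|_2$, and $[YAY']=Y[A]Y'$ for local $Y,Y'$.

A local $U$ with $0\preceq U\preceq LI$ can be approximated by sparse matrices obeying the same bounds. To see this, take a symmetric sparse approximation and apply a polynomial that has values in $[0,L]$ on its spectrum and approximates clipping to $[0,L]$.

By König's edge colouring theorem, a sparse matrix is a finite sum of products of a permutation matrix and a bounded diagonal matrix.

A random matrix is called bounded if it has a deterministic operator bound. It is called local if it can also be approximated in $\|\cdot\|_2$ by bounded random matrices with deterministic sparse supports. Its mean is then local. A bounded matrix $N$, random or not, is *diffuse* if

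$$n^{-1}\mathbb E\sum_i\max_jN_{ij}^2\to0,\qquad\text{or equivalently}\qquad n^{-1}\mathbb E\sum_{i,j}N_{ij}^4\to0.$$

Diffuseness passes to limits in $\|\cdot\|_2$. The decomposition into permutations then shows that, for $N$ diffuse and $Y$ local, the products $NY$ and $YN$ are diffuse and $n^{-1}\mathbb E\,{\rm tr}\,Y^{\mathsf T}N\to0$.

A bounded deterministic $N$ is diffuse exactly when $N\simeq0$, because its entries above any fixed threshold form a sparse matrix.

### A.3. The map $A\mapsto A_B$

Let $0\preceq A,A',B,B'\preceq LI$. From $A_B=(A^{-1}+B)^{-1}$ and continuity, $A\mapsto A_B$ is an increasing bijection from $[0,LI]$ onto the convex set $[0,(LI)_B]$. Its inverse is $F\mapsto F(I-BF)^{-1}$. This gives the unique solvability of (5). We also have

$$(I+AB)^{-1}=I-A_BB,\qquad A_B-A_{B'}=-A_B(B-B')A_{B'},$$

$$A_B-A'_B=(I+AB)^{-1}(A-A')(I+BA')^{-1}.$$

Thus all these inverses are bounded. In $\|\cdot\|_2$, the matrix $A_B$ is a Lipschitz function of $(A,B)$, and $A$ is a Lipschitz function of $(A_B,B)$.

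For diagonal $D$, the matrix $D_U=D^{1/2}(I+D^{1/2}UD^{1/2})^{-1}D^{1/2}$ is a uniform limit of polynomials in $D$ and $U$. So $D_U$ and $\Gamma$ are local when $U$ is.

Differentiating (2) and (4) shows that $\hat y,\hat\psi$ are Lipschitz functions of $T$, and that $\xi,\psi$ are Lipschitz functions of $(h,T)$. The same holds for the diagonals of $D$ and of $\hat D={\rm diag}(\ell_i''(\hat y_i,T_i))$. The constants depend only on $L$.

### A.4. Tame vectors

All random variables will be functions of a standard Gaussian vector $\gamma$, with $z$ and $e$ linear in $\gamma$. A random vector is *Lipschitz* if its Euclidean Lipschitz constant in $\gamma$ is bounded along the sequence. It is *tame* if it can be approximated arbitrarily well in $\lim\|\cdot\|$ by Lipschitz vectors.

Lipschitz maps preserve tameness, and $T$ is tame by (A3). A Gaussian field satisfying (3) is tame, by truncation of singular values. Conversely, the covariance of a tame vector satisfies (3).

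Write $x^\circ=x-\mathbb Ex$. The Poincaré inequality bounds the covariance of a Lipschitz vector in operator norm. Hence, for tame $x$, every $\epsilon>0$ and every bounded deterministic $A$,

$$\lim\|Ax^\circ\|\le c_\epsilon\lim\|A\|_2+\epsilon\lim\|A\|_{\rm op}.\tag{17}$$

For tame vectors put $\langle x,x'\rangle=\lim n^{-1}{\rm tr}\,{\rm Cov}(x,x')$. By (17), a relation $\simeq$ between covariances of tame vectors can be tested against all local matrices. In particular, it survives multiplication by local matrices.

## Appendix B. The reaction matrix

**Lemma 1.** *Let $N_0,\dots,N_k$ be deterministic and diffuse. Let $D_1,\dots,D_k$ be bounded diagonal matrices with mean zero and tame diagonals. Then $B=N_0D_1N_1\cdots D_kN_k$ is diffuse.*

*Proof.* By clipping and centring Lipschitz approximations, we may assume that the diagonals are Lipschitz. We use induction on $k$, the case $k=0$ being the hypothesis.

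For each $j$ write $B=F^jD_jG^j$. The prefix $F^j$ is a shorter product of the same form, so it is diffuse. Thus $a_i=\max_{j,l}(F^j_{il})^2$ satisfies $n^{-1}\sum_i\mathbb Ea_i\to0$. For a deterministic vector $w$, the product rule gives

$$|\nabla(Bw)_i|^2\le c\sum_{j,l}(F^j_{il})^2(G^jw)_l^2\le c\,a_i|w|^2.\tag{18}$$

Summing the first inequality over basis vectors gives $\sum_m|\nabla B_{im}|^2\le c$. Combining this with the second gives $\sum_m|\nabla B_{im}|^4\le c\,a_i$. The Gaussian inequality $\mathbb E(F-\mathbb EF)^4\le c\,\mathbb E|\nabla F|^4$ now shows that $B-\mathbb EB$ is diffuse.

For the mean, write $B=N_0D_1B'$. Since $\mathbb ED_1=0$, row $l$ of $\mathbb E[D_1B']$ has squared norm

$$\sup_{|w|=1}{\rm Cov}\big((D_1)_{ll},(B'w)_l\big)^2\le c\sup_{|w|=1}{\rm Var}\,(B'w)_l.$$

This is zero if $k=1$. Otherwise its average over $l$ tends to zero, by the Poincaré inequality and (18) for $B'$. Hence $\mathbb EB$ is negligible. ∎

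Given $D$ and $\Gamma$, define

$$J(B)=(I+\Gamma B)(I+DB)^{-1}=\big(I+(D-\Gamma)B_\Gamma\big)^{-1}.$$

**Lemma 2.** *Let $D$ be diagonal, with $0\preceq D\preceq LI$ and tame diagonal.*

*(a) There are local deterministic $U,\Gamma\in[0,LI]$ with $\Gamma_U=\mathbb E[D_U]$ and $K_\Gamma\simeq U_\Gamma$.*

*(b) For every such pair and every deterministic diffuse $N$, the matrices $NJ(K)$ and $K_D-U_D$ are diffuse.*

*(c) If $(U',\Gamma')$ is such a pair for another matrix $D'$ of this kind on the same probability space, then*

$$\lim\big(\|U-U'\|_2+\|\Gamma-\Gamma'\|_2\big)\le c\lim\|D-D'\|_2,$$

*where $c$ depends only on $L$.*

*Proof.* (a) We work modulo negligible matrices. Let $(A,\mathsf E)$ be either $(D,\mathbb E)$ or $(K,[\,\cdot\,])$. For local deterministic $Y\in[0,LI]$ put

$$F=\mathsf E(A_Y),\qquad\Psi_A(Y)=F(I-YF)^{-1}.$$

By A.3, the map $\Psi_A$ takes values in the local matrices in $[0,LI]$ and is Lipschitz in $\|\cdot\|_2$. In a local direction $\dot Y$ we have $\dot F=-\mathsf E(A_Y\dot YA_Y)$. The derivative of $\Psi_A$ is therefore

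$$-(I-FY)^{-1}\,\mathsf E\big((A_Y-F)\dot Y(A_Y-F)\big)\,(I-YF)^{-1}.$$

This is negative semidefinite when $\dot Y\succeq0$. Hence $\Psi_K\circ\Psi_D$ is increasing, and so is its sequence of iterates $U^j$ started at zero. For $j\ge i$,

$$\lim\|U^j-U^i\|_2^2\le L\lim n^{-1}{\rm tr}(U^j-U^i).$$

The iterates are thus Cauchy, and they converge to a fixed point $U$. Take a representative in $[0,LI]$ and put $\Gamma=\Psi_D(U)$. The equation $U=\Psi_K(\Gamma)$ says that $U_\Gamma=[K_\Gamma]$.

(b) Let $M=K_\Gamma-U_\Gamma$, which is diffuse. Direct multiplication gives

$$\Delta:=J(U)(D-\Gamma)=(I+\Gamma U)(D_U-\Gamma_U)(I+U\Gamma),$$

$$J(K)=(I+\Delta M)^{-1}J(U).\tag{19}$$

In particular $\mathbb E\Delta=0$. By A.2 and A.3, $\Delta$ is a limit in $\|\cdot\|_2$ of finite sums of terms, each a permutation matrix times a centred, bounded diagonal matrix with tame diagonal. Approximate the factors $\Delta$ one at a time and absorb the permutations into $N$ and $M$. Lemma 1 then shows that $N(\Delta M)^k$ is diffuse for every $k$. Thus $N(I+t\Delta M)^{-1}$ is diffuse for small $t$.

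For $t\in[0,1]$ define $D^t\in[0,LI]$ by $(D^t)_U=tD_U+(1-t)\Gamma_U$. The identities above do not need $D$ to be diagonal, and replacing $D$ by $D^t$ replaces $\Delta$ by $t\Delta$. So (19) bounds $(I+t\Delta M)^{-1}$ uniformly in $t\in[0,1]$.

It follows that $t\mapsto N(I+t\Delta M)^{-1}$ is analytic near $[0,1]$, with values in the Banach space of bounded sequences of random matrices. The diffuse sequences form a closed subspace. By the identity theorem, the value at $t=1$ is diffuse. Since $J(U)$ is local, $NJ(K)$ is diffuse. Taking $N=M$, so is

$$K_D-U_D=K_\Gamma J(K)-U_\Gamma J(U)=(I-U_\Gamma\Delta)MJ(K).$$

(c) By (b), $K_D-K_{D'}$ is the sum of the local matrix $U_D-U'_{D'}$ and a diffuse matrix. The two are asymptotically orthogonal, so

$$\lim\|U_D-U'_{D'}\|_2\le\lim\|K_D-K_{D'}\|_2.$$

The Lipschitz bounds of A.3 now give the claim, first for $U$ and then for $\Gamma$. ∎

## Appendix C. The cavity field is Gaussian

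Call a tame vector $x$ *flat* if ${\rm Cov}(x,e)\simeq0$ and $x^\circ$ can be approximated arbitrarily well by Lipschitz $C^2$ vectors $x'$ satisfying

$$n^{-1}\sum_i\mathbb E\|\nabla^2x_i'\|_{\rm op}^4\to0.$$

Flatness is preserved by sums, by limits, and by multiplication with deterministic local matrices. The field of an ansatz is flat, and so is $Bz$ for every bounded deterministic $B$.

**Lemma 3.** *Let $x$ be a finite list of flat vectors. Then $(x,z,e)$ is locally equivalent to $(x^G,z,e)$, where $(x^G,z)$ is Gaussian, is independent of $e$, and has the mean and covariance of $(x,z)$.*

*Proof.* Chatterjee's inequality [20, Theorem 2.2] bounds the total variation distance between a $C^2$ function $F(\gamma)$ and the normal law with the same mean and variance by

$$2\sqrt5\,\big(\mathbb E|\nabla F|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}\big/{\rm Var}F.$$

Apply it to linear combinations of the coordinates $\sigma_1(i),\dots,\sigma_k(i)$ of $(x',z,e)$, where $x'$ is a smooth approximation as above. For all but $o(n)$ indices $i$, each such combination is nearly normal or nearly constant. The fourth central moments are bounded. The Cramér–Wold device therefore gives closeness to a Gaussian vector in $\mathcal W_2$, on average over $i$. This property passes from $x'$ to $x$.

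For centred Gaussian laws, $\mathcal W_2^2$ is at most the trace norm of the difference of the covariances. So Gaussian lists with equal means and $\simeq$ covariances are locally equivalent. This allows us to set the covariance with $e$ to zero. ∎

Formulae (4) and (5) make sense for any tame field $h$, Gaussian or not. Call $(U,h)$ *regular* if $U\in[0,LI]$ is local and deterministic, $h$ is flat, and $Nr$ is flat for every deterministic diffuse $N$.

**Lemma 4.** *(a) Let $(\hat U,\hat\Gamma)$ be given by Lemma 2 for $\hat D$, and put $\hat h=\hat y-\hat U\hat\psi$. Then $(\hat U,\hat h)$ is regular, and its cavity problem has the solution $\xi=\hat y$.*

*(b) Every ansatz is regular.*

*Proof.* (a) The last assertion follows from the definition of $\hat h$. The pseudo-response is $\hat r=(I+\hat\Gamma K)\hat\psi$, and

$$\hat y=K_{\hat\Gamma}\hat r,\qquad\hat h=(I+\hat U\hat\Gamma)(K_{\hat\Gamma}-\hat U_{\hat\Gamma})\hat r.$$

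The matrix in the second formula is diffuse. It therefore suffices to show that $N\hat r$ is flat for every deterministic diffuse $N$.

Suppose first that $T=T^\eta$. Differentiate $\hat\psi=-\ell'(K\hat\psi,T)$ twice along a unit direction in $\gamma$, and denote these derivatives by dots. This gives $(I+\hat DK)\ddot{\hat\psi}=s$, where

$$|s_l|\le c\big(\dot{\hat y}_l^{\,2}+\dot z_l^2+\dot e_l^2\big),\qquad\text{so that}\qquad\sum_l|s_l|\le c.$$

Hence $\ddot{\hat r}=J(K)s$ and

$$\|\nabla^2(N\hat r)_i\|_{\rm op}\le c\max_l|(NJ(K))_{il}|.$$

Lemma 2(b) gives the required bound on the Hessians. Next, $\partial(N\hat r)/\partial e$ is $NJ(K)$ times a bounded diagonal matrix. Its mean, which equals ${\rm Cov}(N\hat r,e)$, is therefore diffuse.

For general $T$, apply this argument to $T^\eta$, with its own pair from Lemma 2. As $\eta\to0$, the corresponding $\hat y$, $\hat\psi$ and $\hat D$ converge to those of $T$. By Lemma 2(c), so does $\hat\Gamma$. By (17), so does $\hat r^\circ$. Flatness passes to the limit.

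(b) Keep $\Gamma$ fixed. Approximate $T$ by $T^\eta$, and $h$ by a Gaussian field with bounded covariance. The same computation applies with $J(U)$ in place of $J(K)$, and $NJ(U)$ is diffuse because $J(U)$ is local. ∎

## Appendix D. Moments of the cavity problem

**Lemma 5.** *Fix a local deterministic $U\in[0,LI]$. Let $(h,x,z,e)$ and $(h',x',z,e)$ be locally equivalent lists of tame vectors. They remain so when $T$ and the respective vectors $\xi$, $\psi$ and $r^\circ$ are appended. Also, $\Gamma-\Gamma'$ is negligible.*

*Proof.* Local equivalence is preserved by any map whose $i$th coordinate is a uniformly Lipschitz function of the inputs at $\sigma_1(i),\dots,\sigma_k(i)$. It is also preserved by limits in $\|\cdot\|$. By (A3) we may therefore append $T$.

Suppose first that $U$ is sparse. With $\alpha=(1+L^2)^{-1}$, iterate

$$a^{t+1}=(1-\alpha)a^t-\alpha\,\ell'(h+Ua^t,T).$$

Start both systems at the value of $\psi$ for the deterministic input $(\mathbb Eh,\mathbb ET)$. In the variable $U^{1/2}a^t$ this is gradient descent on the strongly convex function below (4). Hence $\|h+Ua^t-\xi\|\le c(1-\alpha)^t$. Each iterate is a map of the kind just described, so we may append $\xi$ and $\psi$.

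For local $U$, take a sparse approximation $Y\in[0,LI]$, and let $\bar\psi=\mathbb E\psi$ in the first system. In both systems solve (4) with $Y$ in place of $U$ and with $(U-Y)\bar\psi$ added to the field. Denote the results by $\xi^Y,\psi^Y$. The Lipschitz dependence on the field gives, in either system,

$$\|\xi-\xi^Y\|\le c\min\big\{\|(U-Y)(\psi-\bar\psi)\|,\ \|(U-Y)(\psi^Y-\bar\psi)\|\big\}.\tag{20}$$

In the first system, the first term tends to zero as $Y\to U$, by (17). Thus $\mathbb E\psi^Y$ approaches $\bar\psi$ there. By the sparse case, it also does so in the second system. The vectors $\psi^Y$ satisfy (17) uniformly in $Y$, so the second term of (20) tends to zero in the second system. This proves the claim for $\xi$ and $\psi$.

Approximating $D_U$ by polynomials in $D$ and $Y$ now shows that $\mathbb E[D_U]-\mathbb E[D'_U]$ is negligible. So is $\Gamma-\Gamma'$, by A.3. The claim for $r^\circ$ follows from (17). ∎

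Lemma 5 controls only the large entries of covariance matrices. To control the others, complete the centred tame vectors to a Hilbert space under $\langle\cdot,\cdot\rangle$. Bounded deterministic matrices act continuously on this space. Write

$$r^\circ=a+f,$$

where $a$ is the orthogonal projection of $r^\circ$ on the closure of $\{Yz:Y\text{ local and deterministic}\}$.

**Lemma 6.** *For a regular pair, $\langle f,x\rangle=0$ for every flat $x$. Consequently, for every bounded deterministic $B$,*

$$\langle f,Bz\rangle=0,\qquad\langle f,Bf\rangle=\langle f,[B]f\rangle.\tag{21}$$

*If $(U,h)$ and $(U,h')$ are regular, and $(h,z,e)$ is locally equivalent to $(h',z,e)$, then*

$$\|{\rm Cov}\,r-{\rm Cov}\,r'\|_1\to0,\qquad\|{\rm Cov}(r,z)-{\rm Cov}(r',z)\|_1\to0.\tag{22}$$

*Proof.* The projection $a$ and the number $\langle f,x\rangle$ depend only on the local equivalence class of $(r^\circ,x,z)$. By Lemmas 3 and 5, we may thus assume that $(h,x,z)$ is Gaussian and independent of $e$.

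Let $r^\eta$ be computed with responses $T^\eta$ and the same $\Gamma$. The matrix

$$E^\eta=\mathbb E[\partial r^\eta/\partial h]=\Gamma-(I+\Gamma U)\,\mathbb E[(D^\eta)_U]$$

is bounded uniformly in $\eta$, and $\|E^\eta\|_2=O(\eta)$ by (5). The matrix $R^\eta=\mathbb E[\partial r^\eta/\partial z]$ is local, being the mean of $J(U)$ times a bounded diagonal matrix. Gaussian integration by parts gives

$${\rm Cov}(r^\eta-E^\eta h-R^\eta z,\ x)=0.$$

Together with (17), this yields

$$|\langle r-R^\eta z,x\rangle|\le\omega(\eta)\lim\|x^\circ\|,\qquad\omega(\eta)\to0\ \text{ as }\eta\to0.$$

The same bound holds with any $Yz$ in place of $x$, so $R^\eta z\to a$. Letting $\eta\to0$ gives $\langle f,x\rangle=0$.

The vectors $Bz$ and $(B-[B])r$ are flat, and $a$ is a limit of vectors $Yz$. This gives (21). It follows that

$$\langle r,Bz\rangle=\langle a,Bz\rangle,\qquad\langle r,Br\rangle=\langle a,Ba\rangle+\langle f,[B]f\rangle.$$

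By Lemma 5, the right-hand sides are the same for $h$ and $h'$. Since $B$ is an arbitrary bounded sequence, the duality between the operator and trace norms gives (22). ∎

## Appendix E. Proofs of Results 1 and 2

### E.1. Existence of a solution

Take $(\hat U,\hat h)$ from Lemma 4 and put $U=\hat U$. Let $(h,z)$ be Gaussian and independent of $e$, with the mean and covariance of $(\hat h,z)$. This is an ansatz. By Lemma 3, $(h,z,e)$ is locally equivalent to $(\hat h,z,e)$.

Lemmas 5 and 6 then show that $\Gamma-\hat\Gamma$ is negligible, that

$$(\hat y,\hat\psi,\hat y-U\hat\psi,T,z)\ \text{ is locally equivalent to }\ (\xi,\psi,h,T,z),\tag{23}$$

and that $\check r=\hat\psi+\Gamma\hat y$ satisfies

$$\|\mathbb E\check r-\mathbb Er\|+\|{\rm Cov}\,\check r-{\rm Cov}\,r\|_1+\|{\rm Cov}(\check r,z)-{\rm Cov}(r,z)\|_1\to0.\tag{24}$$

Equation (7) follows from (2) and (23), and (8) follows from Lemma 2(a). Since $\hat y=K_\Gamma\check r$ and $\tilde y=K_\Gamma r$, equations (9) and (10) follow from (23) and (24). This proves (i).

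### E.2. Uniqueness

Take two solutions, with matrices $U^1$ and $U^2$. By a *coupling* we mean a tame Gaussian list $(h^1,h^2,z)$, independent of $e$, in which each $(h^j,z)$ has the same mean as in solution $j$ and the same covariance up to $\simeq$.

Couplings exist, since we may take the two fields independent given $z$. By Lemmas 5 and 6, each $(U^j,h^j)$ in a coupling is again a solution. Its effective weights, local laws and the covariances in (22) do not depend on the coupling in the limit.

*Step 1: each coupling produces another.* Omitting the index $j$, put

$$\tilde y^\circ=K_\Gamma r^\circ,\qquad\tilde\psi=r^\circ-\Gamma\tilde y^\circ,\qquad\tilde h=\tilde y^\circ-U\tilde\psi=(I+U\Gamma)(K_\Gamma-U_\Gamma)r^\circ.$$

Then $\tilde y^\circ=K\tilde\psi$. The vector $\tilde h$ is flat, by (8) and Lemma 4(b). Moreover,

$$\begin{aligned}\xi^\circ&=(I+U\Gamma)^{-1}(h^\circ+Ur^\circ),&\psi^\circ&=(I+\Gamma U)^{-1}(r^\circ-\Gamma h^\circ),\\ \tilde y^\circ&=(I+U\Gamma)^{-1}(\tilde h+Ur^\circ),&\tilde\psi&=(I+\Gamma U)^{-1}(r^\circ-\Gamma\tilde h).\end{aligned}\tag{25}$$

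By (10) and (25), ${\rm Cov}(\tilde h^j-h^j,z)\simeq0$. So every local multiple of $\tilde h^j-h^j$ is orthogonal to $a^1$ and $a^2$. Being flat, it is also orthogonal to $f^1$ and $f^2$, by Lemma 6. Thus

$${\rm Cov}(\tilde h^j,r^k)\simeq{\rm Cov}(h^j,r^k),\qquad j,k\in\{1,2\}.\tag{26}$$

Equations (9), (25) and (26) now give ${\rm Cov}\,\tilde h^j\simeq{\rm Cov}\,h^j$. Hence the Gaussian list with the original means and the covariance of $(\tilde h^1,\tilde h^2,z)$ is a coupling.

*Step 2: a nearly extremal coupling makes the solutions close.* Define

$$q(y,\psi)=n^{-1}\mathbb E[y\cdot\psi]-\|y\|^2/L.$$

By (A1), $q(K\psi,\psi)\ge0$ for every $\psi$. Put $d=\|\xi^1-\xi^2\|$. Convexity of the losses gives

$$q(\xi^1-\xi^2,\psi^1-\psi^2)\le-d^2/L.\tag{27}$$

The left-hand side is the sum of a contribution from the means and one from the centred vectors. By (7) and $\|\psi^1-\psi^2\|\le Ld$, the first contribution is at least $-o(1)(1+d)$.

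By (25), the second is a quadratic form in the centred vectors $h^1,h^2,r^1,r^2$, with local coefficients. It becomes non-negative when each $h^j$ is replaced by $\tilde h^j$, because $\tilde y^\circ=K\tilde\psi$. By Step 1, in the limit this replacement changes only the cross term between $h^1$ and $h^2$. That term is

$$\lambda(h^1,h^2)=\langle h^1,Yh^2\rangle,$$

where $Y$ is local and depends only on the matrices $U^j,\Gamma^j$. Thus (27) gives

$$\lim d^2/L\le\lambda(\tilde h^1,\tilde h^2)-\lambda(h^1,h^2).\tag{28}$$

The functional $\lambda$ is bounded on couplings, since $\langle h^j,h^j\rangle$ is the same for all of them. Choose a coupling within $\epsilon$ of its supremum. By Step 1, the right-hand side of (28) is at most $\epsilon$.

*Step 3: conclusion.* In this coupling, the two versions of $\xi$, $\psi$ and $D$ differ by $O(\sqrt\epsilon)$. By Lemma 2(c), so do those of $U$ and $\Gamma$. As $\epsilon$ is arbitrary, $U^1-U^2$ and $\Gamma^1-\Gamma^2$ are negligible. By (17), the two versions of $h^\circ$ and $r^\circ$ then also differ by $O(\sqrt\epsilon)$. Letting $\epsilon\to0$ proves (ii).

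Now compare an arbitrary solution with the one from E.1. The same bounds, together with $\mathbb Eh=\mathbb E\xi-U\mathbb E\psi$ and $\mathbb Er=\mathbb E\psi+\Gamma\mathbb E\xi$, show that (23) and (24) hold for every solution.

### E.3. Properties of the estimator

Statement (iv) is contained in (23). Stationarity in (1) gives the exact identity

$$\hat\beta=(X^{\mathsf T}\Gamma X+P)^{-1}X^{\mathsf T}\check r,\tag{29}$$

and $\|P^{1/2}(X^{\mathsf T}\Gamma X+P)^{-1}X^{\mathsf T}\|_{\rm op}\le\sqrt L$. So (24) gives (iii).

In (v) we have $C\hat\beta=N\check r$, which is flat by Lemma 4(a) and (17). Lemma 3 and (24) complete the proof of Result 1. ∎

### E.4. Uniform sparsity

Suppose that Result 2 fails for some $\epsilon$. For each $k$ choose a problem on which sparsity $k$ does not suffice, and take a solution $(U,h)$ for this sequence.

Replace $U$ by a sparse approximation $Y\in[0,LI]$, and $h$ by $h+(U-Y)\mathbb E\psi$. By (20), the changes in $\xi$, $\psi$ and $D$ tend to zero as $Y\to U$. By A.3 and (17), so do the changes in $\Gamma$, $r^\circ$ and $\check r^\circ$. The errors in (24) and in the laws of $(\hat y_i,T_i)$ can therefore be made arbitrarily small with one sparse $Y$.

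Identity (29) holds for the new $\Gamma$ as well, so the same is true of the errors in (11). This contradicts the choice of the problems for large $k$. ∎

## Appendix F. Logit regression with strata

### F.1. Solvability of the equations

We use a convex formulation in the manner of Bellec and Koriyama [22]. Consider square integrable $\mathbb R^b$-valued functions of $(Z,T,Q)$, with inner product $\mathbb E[x\cdot x']/{\rm tr}\,\pi$. Let $\mathcal H$ be the subspace of those $x$ that satisfy $x=\pi x$ and are orthogonal to $\pi Z$. It contains the unit vector $\pi Q$. Write $\xi'$ for the projection of $\xi$ on $\mathcal H$, and let $\theta$ be the acute angle with $\cos^2\theta=1-\zeta$.

Minimize the strongly convex functional

$$\mathbb E\sum_a\big(\log\cosh\xi_a-T_a\xi_a+\tfrac\tau2\xi_a^2\big)$$

over the closed convex cone on which $\xi'$ makes an angle of at most $\theta$ with $\pi Q$. At the minimizer, $G=\tanh\xi-T+\tau\xi$ lies in the dual cone and is orthogonal to $\xi'$. The dual cone consists of the vectors of $\mathcal H$ whose angle with $\pi Q$ is at most $90^\circ-\theta$.

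If $G=0$, then $\xi$ is a positive multiple of $T$. Then $\xi'$ is non-zero and orthogonal to $\pi Q$, which is not feasible. If $\xi'=0$, then $\mathbb E[\xi\mid Z,T]$ is feasible and no worse, so $\xi$ does not depend on $Q$. Then $G$ is orthogonal to $\pi Q$, which forces $G=0$.

So $\xi'$ and $G$ are both non-zero. Being orthogonal, they attain the two angle bounds and are coplanar with $\pi Q$. Hence $v\pi Q=\xi'+u^2G$ for some $u,v>0$. Define $\kappa$ by $\xi'=\pi(\xi-\kappa Z)$. The relation just obtained is the stationarity condition for (14). The right triangle with angle $\theta$ gives the first two equations in (15), and $\xi'\in\mathcal H$ gives the third.

### F.2. Verification of the cavity equations

Now let $Q\sim\mathcal N(0,I_n)$ be independent of $(z,e)$, and take

$$U=(\tau I+u^{-2}\Pi)^{-1},\qquad h=\Pi(vQ+\kappa z)/(1+\tau u^2).$$

Problem (4) splits into copies of (14), one per stratum. By (13), $(\xi,z,Q)$ is locally equivalent to independent copies of $(\xi_\star,Z,Q)$. Here we use that the smoothing of Logit responses in section 2.1 is accurate uniformly in $z$. All means vanish by sign symmetry, which gives (7).

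The single-stratum problem is invariant under permutations. Up to a negligible matrix, which we may drop by (17), we therefore have $\Gamma=g_0H_0+g_1\Pi$. Put

$$\chi=\Pi\big(\xi-\kappa z-(1-\zeta)vQ\big).$$

Permutation invariance and (15) give

$${\rm Cov}(\chi,z)\simeq0,\qquad{\rm Cov}(\chi,Q)\simeq0,\qquad{\rm Cov}\,\chi\simeq\zeta(1-\zeta)v^2\Pi.\tag{30}$$

The pseudo-response is $r=(U^{-1}+\Gamma)\xi-u^{-2}\Pi(vQ+\kappa z)$. By (5) and integration by parts, ${\rm Cov}(r,Q)\simeq0$. Together with (30) this gives

$$(1-\zeta)(\tau+g_1+u^{-2})=u^{-2},\qquad\Pi r=(\tau+g_1)(\kappa\Pi z+\chi/\zeta).$$

Consequently

$$K_\Gamma=\frac{H_0}{\tau+g_0}+\frac{H_1}{\tau+g_1},\qquad U_\Gamma=\frac{H_0}{\tau+g_0}+\frac{\zeta\Pi}{\tau+g_1},$$

and (8) follows from (13).

Since $z$ lies in the column space of $X$, we have $H_1z=\Pi z$. With the diffuse matrix $N=H_1/\zeta-\Pi$, this yields

$$\begin{aligned}\xi&=U_\Gamma r+(1-\zeta)\kappa\Pi z+(1-\zeta)v\Pi Q,\\ \tilde y&=U_\Gamma r+(1-\zeta)\kappa\Pi z+N\chi.\end{aligned}\tag{31}$$

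By (30) and the formula for $\Pi r$, the vector $\chi$ is a multiple of $\Pi f$ in the notation of Appendix D. So (21) gives ${\rm Cov}(N\chi,r)\simeq0$, and strengthens (30) to

$$\|{\rm Cov}(\chi,z)\|_1\to0,\qquad\|{\rm Cov}\,\chi-\zeta(1-\zeta)v^2\Pi\|_1\to0.\tag{32}$$

As $N^2\simeq(\zeta^{-1}-1)\Pi$, we obtain ${\rm Cov}(N\chi)\simeq(1-\zeta)^2v^2\Pi$. The last terms in the two lines of (31) thus have $\simeq$ covariances, and their covariances with $r$ and $z$ are $\simeq0$. This proves (9) and (10).

Finally, $\delta=\Pi(\hat y-\kappa z)$, while $\Pi(\tilde y-\kappa z)=H_1\chi/\zeta$. Result 1(iii) and (32) give (16). ∎
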